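\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Boost}{Boost}

\title{Boosting in Reverse: A Short Proof of the AXIL Backward Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geertsema and Lu showed that a prediction of a squared-error gradient boosting machine with fixed trees is a weighted sum of the $N$ training targets, and that a backward pass through the $T$ trees finds the weights in $\cO(TN)$ time. We give a shorter proof, in which the backward pass is itself a boosting run. Boosting multiplies the residual by one matrix per stage, and transposition reverses a product. The transposed operator is therefore obtained by boosting through the transposed stages in reverse order. A new instance is treated as one more row that contributes to no leaf value, so the same identity gives the out-of-sample theorem. We recover both backward recursions exactly, with their cost bounds and with row subsampling allowed. The intermediate weight matrices and the two telescoping arguments of the original proofs are not needed.
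\end{abstract}

\section{Introduction}

How much does each training target count in a given prediction? For a gradient boosting machine (GBM) with squared-error loss and fixed tree structure, the question has an exact answer. The fitted values satisfy
\[
\widehat y=Ky
\]
for an $N\times N$ matrix $K$, whose rows \citet{axil} call \emph{AXIL weights}. Their main theorem is a backward recursion that evaluates $K^\top u$, and hence any one row of $K$, in $\cO(TN)$ time. A second recursion gives the weights of a prediction at a new instance.

The original proofs are elementary, but each recursion is verified by its own calculation. The first builds a weight matrix $K_t$ for every partial ensemble, factors and transposes the recursion for $K_t$, and sums a telescoping series. The second sums a different telescoping series, which pairs the backward iterates with the training residuals. Both finish with a separate computation for the initial mean.

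Our proof rests on the fact that a boosting step $g\gets g+A(v-g)$ multiplies the residual $v-g$ by $I-A$. If the initial mean is counted as stage $0$, with stage matrices $A_0,\dots,A_T$, then
\[
K=I-(I-A_T)\cdots(I-A_0),
\qquad
K^\top=I-(I-A_0^\top)\cdots(I-A_T^\top).
\]
The two expressions have the same form, so the loop that applies $K$ also applies $K^\top$. Writing out that loop gives the backward recursion.

The contribution is threefold: (i)~a direct proof of the decomposition and the backward operator (Theorems~\ref{thm:decomp} and~\ref{thm:backward}); (ii)~a derivation of the out-of-sample operator from the same identity (Theorem~\ref{thm:oos}); and (iii)~a single leaf-by-leaf algorithm for both kinds of prediction (Algorithm~\ref{alg:weights}). The theorems and their cost bounds are due to Geertsema and Lu. The proofs below use no external result.

\section{Related work}

The argument combines one known fact about boosting with one from numerical linear algebra.

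\subsection{Boosting as a linear smoother}

The \emph{product formula} for the $L2$ boosting operator is given by \citet{by2003} for a repeated linear learner and by \citet{bh2007} for learners that change between steps. \citet{vw2026} state it for trees. \citet{axil} also record it, after their residual recursion, but do not use it to prove the backward operator. \citet{curth2023} construct the weights of boosted trees at arbitrary inputs by a forward recursion.

\subsection{Transposition and reverse sweeps}

The \emph{transposition principle} converts a linear algorithm for a matrix into one for its transpose at essentially the same cost \citep{kkb1988}, as does reverse-mode differentiation \citep{gw2008}. Either gives the $\cO(TN)$ bound, by appeal to a general theorem about programs. The explicit recursions must then still be derived.

In \emph{successive subspace correction} \citep{xu1992}, it is standard that the adjoint of a sweep is the sweep of adjoints in reverse order; see the proof of Theorem~3.3 in the arXiv version of \citet{hv1997}. Our Lemma~\ref{lem:reverse} is this fact in the notation of boosting. A recent preprint \citep[Section~4.4]{gp2027} studies boosting forwards and then backwards through fixed trees, and relates it to symmetric successive over-relaxation. We have seen only excerpts of that work and claim no priority for the use of reverse sweeps in boosting. Finally, keeping a running sum in an extra coordinate, as in Theorem~\ref{thm:oos}, is the familiar device of \emph{state augmentation} from optimal control.

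The closest earlier proofs remain those of \citet{axil}, who remark that their two recursions look alike. What we add is the identification of both, including their terms for the initial mean, with a reversed boosting run.

\section{The AXIL Decomposition}

Throughout, the $T\ge1$ tree structures, any row subsamples and the learning rate $\lambda$ are fixed, while the targets $y\in\R^N$ vary. We write $\one$ for the all-ones vector in $\R^N$, $\one_L$ for the indicator vector of a set $L$, $e_i$ for a standard basis vector, and $\overline v=\one^\top v/N$.

\subsection{The leaf-averaging operator}

Tree $t$ divides $\{1,\dots,N\}$ into leaves. Each leaf $L$ takes its value from a nonempty \emph{contributing set} $C_L\subseteq L$, consisting of its members in that tree's subsample. In the full-batch setting $C_L=L$. The leaf-averaging operator and its transpose are
\begin{equation}\label{eq:W}
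W_t=\sum_{L}\frac{\one_L\one_{C_L}^\top}{|C_L|},
\qquad
W_t^\top=\sum_{L}\frac{\one_{C_L}\one_L^\top}{|C_L|},
\end{equation}
where $L$ ranges over the leaves of tree $t$. In the full-batch setting they coincide.

\begin{lemma}[Cost of a stage]\label{lem:cost}
Given the leaves and contributing sets, $W_tv$ and $W_t^\top v$ can each be computed in $\cO(N)$ time.
\end{lemma}
\begin{proof}
Each term of~\eqref{eq:W} sums $v$ over one subset of $L$ and writes a multiple of that sum to another. This costs $\cO(|L|)$, and the leaf sizes add up to $N$.
\end{proof}

\subsection{The boosting loop}

The fitted values of the GBM are $\widehat y=\widehat y^{(T)}$, where
\begin{equation}\label{eq:gbm}
\widehat y^{(0)}=\overline y\,\one,
\qquad
\widehat y^{(t)}=\widehat y^{(t-1)}+\lambda W_t\bigl(y-\widehat y^{(t-1)}\bigr),
\quad t=1,\dots,T.
\end{equation}
For any $v\in\R^n$ and any $n\times n$ matrices $B_0,\dots,B_T$, let $\Boost(v;B_0,\dots,B_T)$ be the final value of $g$ in the loop
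\begin{equation}\label{eq:loop}
g\gets0;\qquad\text{for each $B$ in the order listed,}\quad g\gets g+B(v-g).
\end{equation}
We call $g$ the \emph{fit} and $v-g$ the \emph{residual}. Then~\eqref{eq:gbm} says that $\widehat y=\Boost(y;A_0,\dots,A_T)$, with
\[
A_0=\tfrac1N\one\one^\top,\qquad A_t=\lambda W_t\quad(t\ge1).
\]

\begin{lemma}[Reversal]\label{lem:reverse}
Let $M=I-(I-B_T)\cdots(I-B_0)$. For every $v\in\R^n$,
\begin{align}
\Boost(v;B_0,\dots,B_T)&=Mv,\label{eq:forward}\\
\Boost(v;B_T^\top,\dots,B_0^\top)&=M^\top v.\label{eq:reverse}
\end{align}
\end{lemma}
\begin{proof}
The residual starts at $v$ and each step multiplies it by $I-B$, which gives~\eqref{eq:forward}. Applied to the list $B_T^\top,\dots,B_0^\top$, that identity gives the matrix $I-(I-B_0^\top)\cdots(I-B_T^\top)=M^\top$.
\end{proof}

\begin{theorem}[The AXIL decomposition]\label{thm:decomp}
Exactly one matrix $K$ satisfies $\widehat y=Ky$ for all $y\in\R^N$, namely
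\begin{equation}\label{eq:K}
K=I-(I-A_T)\cdots(I-A_0).
\end{equation}
In particular, $K$ is determined by the tree structure and $\lambda$.
\end{theorem}
\begin{proof}
Take $B_t=A_t$ in~\eqref{eq:forward}. A matrix is determined by its action on vectors.
\end{proof}

Geertsema and Lu define $K$ as the last term of $K_0=A_0$, $K_t=K_{t-1}+A_t(I-K_{t-1})$. This is the loop~\eqref{eq:loop} run on each column of $I$, so the two definitions agree. Their decomposition theorem also asserts that out-of-sample predictions are linear in $y$, which is part of Theorem~\ref{thm:oos} below.

\section{Efficient Computation}

Row $i$ of $K$ is $K^\top e_i$, so by~\eqref{eq:reverse} it is the outcome of one reversed run. This section writes that run out, first for the training instances and then for a new instance.

\subsection{The backward operator}

\begin{theorem}[Backward operator]\label{thm:backward}
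Given $u\in\R^N$, set $h_T=u$ and $h_{t-1}=h_t-\lambda W_t^\top h_t$ for $t=T,\dots,1$. Then
\begin{equation}\label{eq:backward}
K^\top u=\overline{h_0}\,\one+\sum_{t=1}^T\lambda W_t^\top h_t,
\end{equation}
and this vector can be computed in $\cO(TN)$ time.
\end{theorem}
\begin{proof}
By~\eqref{eq:reverse}, $K^\top u=\Boost(u;A_T^\top,\dots,A_0^\top)$. The recursion for $h_t$ is the residual update of this run, so stage $t$ receives the residual $h_t$ and adds $A_t^\top h_t$ to the fit. These additions are the terms of~\eqref{eq:backward}. Each costs $\cO(N)$, by Lemma~\ref{lem:cost} for $t\ge1$ and directly for $t=0$.
\end{proof}

In the full-batch setting every $A_t$ is symmetric. The AXIL weights of prediction $i$ are then just the fitted values obtained by boosting the target $e_i$ through the same trees, from last to first, with the mean fitted at the end.

\subsection{Out-of-sample predictions}

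If a new instance $x$ falls in leaf $L$ of tree $t$, put $c_t=\one_{C_L}/|C_L|$. By definition, the GBM predicts
\begin{equation}\label{eq:f}
f_T(x)=\overline y+\sum_{t=1}^T\lambda c_t^\top\bigl(y-\widehat y^{(t-1)}\bigr).
\end{equation}

\begin{theorem}[Out-of-sample backward operator]\label{thm:oos}
Set $p_{T+1}=0$ and $p_t=\lambda c_t+(I-\lambda W_t^\top)p_{t+1}$ for $t=T,\dots,1$. Then $f_T(x)=k_{\mathrm{new}}^\top y$ for all $y\in\R^N$, where
\begin{equation}\label{eq:knew}
k_{\mathrm{new}}=p_1+\frac{1-\one^\top p_1}{N}\,\one,
\end{equation}
and this vector can be computed in $\cO(TN)$ time.
\end{theorem}
\begin{proof}
Append $x$ as row $N+1$, receiving every update and contributing to none. The stage matrices become
\[
B_0=\begin{pmatrix}A_0&0\\ \one^\top/N&0\end{pmatrix},
\qquad
B_t=\begin{pmatrix}\lambda W_t&0\\ \lambda c_t^\top&0\end{pmatrix}\quad(t\ge1).
\]
Boosting $(y,0)$ through them performs~\eqref{eq:gbm} in the first $N$ coordinates and accumulates~\eqref{eq:f} in the last. By Lemma~\ref{lem:reverse}, $f_T(x)$ is therefore the inner product of $(y,0)$ with $\Boost(e_{N+1};B_T^\top,\dots,B_0^\top)$.

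The last row of each $B_t^\top$ is zero, so throughout this reversed run the fit has the form $(p,0)$ and the residual is $(-p,1)$. Starting from $p=0$, its steps read
\begin{equation}\label{eq:steps}
p\gets p+\lambda\bigl(c_t-W_t^\top p\bigr)\quad(t=T,\dots,1),
\qquad
p\gets p+\tfrac1N\bigl(1-\one^\top p\bigr)\one\quad(t=0).
\end{equation}
These are the stated recursion and~\eqref{eq:knew}. As before, each step costs $\cO(N)$.
\end{proof}

The two recursions thus record two views of reversed boosting: $h_t$ is a residual and $p_t$ is a fit. Since Lemma~\ref{lem:reverse} assumes nothing about its matrices, the proofs also cover an $L2$ leaf penalty $\rho\ge0$. One replaces $|C_L|$ by $|C_L|+\rho$ in $W_t$ and $c_t$.

\section{Algorithm and Complexity}

Regard the initial mean as a tree $0$ with one leaf, to which all instances contribute. Give it the rate $\lambda_0=1$, and put $\lambda_t=\lambda$ for $t\ge1$. Let $z_L=1$ if $x$ falls in leaf $L$, and $z_L=0$ otherwise. By~\eqref{eq:W}, every step in~\eqref{eq:steps} takes the form
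\[
p\gets p+\lambda_t\sum_L\bigl(z_L-\one_L^\top p\bigr)\frac{\one_{C_L}}{|C_L|}.
\]
In words, the total weight of each leaf moves a fraction $\lambda_t$ of the way towards $1$ if the leaf contains the query, and towards $0$ otherwise. The leaves of a tree are disjoint, so Algorithm~\ref{alg:weights} can make these changes in place.

\begin{algorithm}[ht]
\caption{AXIL weights of a query $x$}\label{alg:weights}
\begin{algorithmic}[1]
\State $p\gets0\in\R^N$
\For{$t=T$ down to $0$}
  \For{each leaf $L$ of tree $t$}
    \State $d\gets z_L-\sum_{i\in L}p_i$
    \State add $\lambda_t d/|C_L|$ to $p_j$ for every $j\in C_L$
  \EndFor
\EndFor
\State \Return $p$
\end{algorithmic}
\end{algorithm}

If $x$ is training instance $i$, then $c_t^\top$ is row $i$ of $W_t$ and $f_T(x)=\widehat y_i$, so the same algorithm returns row $i$ of $K$. One query takes $\cO(TN)$ time and $\cO(N)$ memory beyond the stored tree structure. Any $S$ queries take $\cO(TNS)$ time, and no $N\times N$ matrix is formed.

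\section{Conclusion}

The AXIL backward operator is boosting run in reverse. Table~\ref{tab:compare} lists the four separate arguments of \citet{axil} that the two-sentence proof of Lemma~\ref{lem:reverse} replaces. Their boundary results and experiments concern other questions and are not revisited here.

\begin{table}[ht]
\centering\small
\caption{The original arguments and their replacements.}\label{tab:compare}
\begin{tabular}{p{0.23\linewidth}p{0.43\linewidth}p{0.24\linewidth}}
\toprule
Result & Original argument & Here\\
\midrule
Decomposition & Matrix recursion for $K_t$ and induction & Identity~\eqref{eq:forward}\\
Forward operator $Kv$ & A second induction & Identity~\eqref{eq:forward}\\
Backward operator & Factor and transpose the recursion; telescope $K_t^\top h_t$; evaluate the boundary term & Identity~\eqref{eq:reverse}\\
Out-of-sample operator & Derive the residual recursion; telescope $p_t^\top(y-\widehat y^{(t-1)})$; separate out the mean & Identity~\eqref{eq:reverse} with one more row\\
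\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Worked example ($N=3$, $T=2$, $\lambda=\tfrac12$)}

\paragraph{Setup.}
Tree~1 has leaves $\{1,2\}$ and $\{3\}$, and instance~1 is left out of its subsample. Tree~2 has leaves $\{1\}$ and $\{2,3\}$ and uses every instance. The query falls in leaf $\{3\}$ of tree~1 and leaf $\{1\}$ of tree~2, a combination shared by no training instance.

\paragraph{Reversed run.}
Algorithm~\ref{alg:weights} proceeds as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\toprule
Tree & Leaves & Values of $d$ & $p$ afterwards\\
\midrule
2 & $\{1\},\ \{2,3\}$ & $1,\ 0$ & $(\tfrac12,\,0,\,0)$\\
1 & $\{1,2\},\ \{3\}$ & $-\tfrac12,\ 1$ & $(\tfrac12,\,-\tfrac14,\,\tfrac12)$\\
0 & $\{1,2,3\}$ & $\tfrac14$ & $(\tfrac7{12},\,-\tfrac16,\,\tfrac7{12})$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Verification.}
After tree~1, the residual of instance~1 is $y_1-\overline y-\tfrac12(y_2-\overline y)$. Equation~\eqref{eq:f} then gives
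\[
f_2(x)=\overline y+\tfrac12(y_3-\overline y)+\tfrac12\Bigl(y_1-\overline y-\tfrac12(y_2-\overline y)\Bigr)
=\tfrac7{12}y_1-\tfrac16y_2+\tfrac7{12}y_3,
\]
in agreement with the last row of the table.

\end{document}
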